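# Locally Covert Learning Against a Constant Fraction of the Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally covert learner spreads its queries to a function $f$ over $k$ servers so that the view of any $t$ of them can be simulated from random examples. Holmgren and Jawale gave such an algorithm for finding all Fourier coefficients of magnitude at least $\tau$. It tolerates $t=k-1$, but its cost $\tau^{-\Theta(t)}$ is exponential in the size of the coalition.

For every constant $\tau>0$, we give a polynomial-time algorithm that is perfectly covert against a constant fraction of the servers. The fraction depends on $\tau$, but the degree of the polynomial does not. The result is unconditional, and the output remains correct if the colluding servers lie. We also show that polynomial time for $t=k-1$ and large $k$, by any algorithm of the same kind, would break learning parity with noise with preprocessing.

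Our queries are the bits of algebraic-geometric secret shares. The main step is to extract information about a secret efficiently when each share is only confined to a constant fraction of the field.

## 1 Introduction

Suppose that a laboratory sends experiments to outside contractors and does not want them to profit from its choice of experiments. This problem was posed by Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS19]. Canetti and Karchmer [CK21] call a learner *covert* if its queries and their answers can be simulated from random examples. Holmgren and Jawale [HJ23] call it *$t$-out-of-$k$ covert* if it uses $k$ servers and this holds for any $t$ of them.

A central task in this setting is *Goldreich-Levin learning* [GL89]: given access to $f:\mathbb F_2^n\to[-1,1]$, list the parities whose correlation with $f$ is at least $\tau$ in magnitude. With unrestricted queries this is easy. With random examples it includes learning parity with noise (LPN), which is believed to be hard for every constant $\tau<1$. We study the following question.

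> *Must the cost of covert Goldreich-Levin learning grow exponentially with the number of colluding servers?*

**Previous Covert Learning Algorithms.** Three results are most relevant.

1. The algorithm of [IKOS19] learns $O(\log n)$-juntas and is 1-out-of-2 covert.

2. The algorithm of [CK21] needs only one server. It is computationally covert under subexponential LPN, and finds the heavy parities that involve $O(\log n)$ variables.

3. The algorithm of [HJ23, Theorem 5.1] finds all heavy parities. It is perfectly $(k-1)$-out-of-$k$ covert and takes time $\mathrm{poly}(n,\log(1/\delta),\tau^{-k})$, where $\delta$ is the failure probability. To resist $t$ servers it multiplies the answers on $t+1$ additive shares. The signal therefore shrinks to $\tau^{t+1}$, however many other servers are available, and one lying server can erase it.

### 1.1 Our Contributions

Holmgren and Jawale single out $t=\Omega(k)$ as the reasonable range for local covertness. For every constant $\tau$, we reach that range in polynomial time. Specifically, Theorem 5.1 gives a perfectly $\lfloor\rho k\rfloor$-out-of-$k$ covert algorithm with running time $C\cdot\mathrm{poly}(n,k,\log(1/\delta))$, where
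$$\rho=\rho(\tau)=2^{-\lceil 64/\tau^2\rceil},\qquad C=C(\tau)=2^{2^{O(1/\tau^2)}}.$$
Thus, at constant $\tau$, the coalitions that can be tolerated in time $\mathrm{poly}(n)$ grow from size $O(\log n)$ to any polynomial size, with only a constant-factor increase in servers. A simpler variant uses more servers and avoids the doubly exponential constant.

The table compares the bounds for $t$ colluding servers, omitting factors of $\mathrm{poly}(n,\log(1/\delta))$.

| | Servers | Time | Coalition may lie |
|---|---|---|---|
| [HJ23] | $t+1$ | $\tau^{-O(t)}$ | no |
| Theorem 5.1 | $2^{O(1/\tau^2)}\cdot t$ | $C(\tau)\cdot t^{O(1)}$ | yes |
| Theorem 5.2 | $(2t)^{O(1/\tau^2)}$ | $(2t)^{O(1/\tau^2)}$ | yes |

We do not retain $t=k-1$. Appendix B gives evidence that this is unavoidable: for non-adaptive learners with uniform views, tolerating a constant fraction greater than $\tau$ in polynomial time would solve LPN with preprocessing. The gap between $\rho(\tau)$ and $\tau$ remains open. For constant $t$ and inverse-polynomial $\tau$, the bound of [HJ23] is still the better one.

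**Techniques.** We generate each coordinate of the queries by linear secret sharing over $\mathbb F_q$, where $q=2^b$. Each share accounts for $b$ queries. For a heavy parity, the answers are noisy bits of the shares of a related secret. They confine most shares to lists of size $q^{1-\Theta(\tau^2)}$.

Curves of genus $g$ with $N\approx g\sqrt q$ points give $N$ shares, of which any $\Omega(N/\sqrt q)$ are independent [CC06]. However, Guruswami-Sudan decoding [GS99] then handles lists of size only $O(\sqrt q)$. The Drinfeld-Vlăduţ bound rules out asymptotically better curves. An inner code would shorten the lists, but would create dependencies visible to a few servers.

We instead adapt the *hidden derivative* interpolation of Brakensiek, Chen, Putterman, Zhang, and Zheng [BCPZZ26], developed for Reed-Solomon codes over prime fields. The Taylor substitution, the weighting of derivatives, and the volume estimate in Section 4 come from their work. The argument also resembles the point counting of Stöhr and Voloch [SV86]. We show that on an optimal tower one can afford $\Theta(\sqrt q)$ derivatives, and that these raise the list size to $\Omega(q)$.

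Interpolation yields a differential equation. The solver used in [BCPZZ26] requires large characteristic, so we do not solve the equation. We evaluate it at one extra point, which excludes most values of the secret. This is enough to guide a prefix search in the style of [GL89, KM93].

**Decodable Codes with Large Dual Distance.** Our problem is related to decoding binary codes whose coordinates are $t$-wise independent. A construction of Guruswami, presented in [Shp09], has $t$ linear in the length and handles a small constant error rate. Kopparty [Kop26] decodes dual-BCH codes, where $t$ is about the square root of the length, from a constant error rate. Hair and Sahai [HS26] distinguish codewords with error rate $1/2-\epsilon$ from random words, for expanding codes of polynomial stretch. Their regime is comparable to that of Theorem 5.2. Theorem 5.1 requires linear $t$ and noise near $1/2$ together.

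## 2 Locally Covert Learning

A learner has $k$ oracles, or *servers*, for one function $f:\mathbb F_2^n\to[-1,1]$. Its numerical parameters are public. Arithmetic on answers and randomized rounding have unit cost.

**Definition 2.1 (Local Covertness [HJ23]).** The *view* of a set of servers consists of their lists of queries and answers. A learner is *perfectly $t$-out-of-$k$ covert* if an efficient simulator, given the parameters, a set of at most $t$ servers, and uniform examples $(x,f(x))$, samples exactly the view of that set, for every $f$.

Our learners satisfy a stronger condition.

**Definition 2.2 (Uniformity).** A learner is *$t$-uniform* if the number of queries to each server depends only on the parameters, the queries do not depend on the answers, and the queries received by any $t$ servers are independent and uniform.

A $t$-uniform learner is perfectly $t$-out-of-$k$ covert, since the simulator can output the appropriate number of random examples.

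**Definition 2.3 (Robustness).** A learner is *$t$-robust* if its correctness guarantee holds even when any $t$ servers choose their answers in $[-1,1]$ by an arbitrary joint strategy.

## 3 Fourier Analysis and Function Field Preliminaries

For $\gamma\in\mathbb F_2^n$, write $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$ and $\hat f(\gamma)=\mathbb E_x[f(x)\chi_\gamma(x)]$. Call $\gamma$ *heavy* if $|\hat f(\gamma)|\ge\tau$. By Parseval's identity, at most $\tau^{-2}$ vectors are heavy.

We follow [Sti09] for function fields. Let $F/\mathbb F_q$ have genus $g$. The Riemann-Roch space $\mathcal L(A)$ of a divisor $A$ has dimension at least $\deg A+1-g$, with equality if $\deg A\ge 2g-1$. If $A$ is effective, a nonzero element of $\mathcal L(A)$ has at most $\deg A$ zeros, counted with multiplicity.

**Theorem 3.1 (Garcia-Stichtenoth Tower [GS96, SAKSD01]; see [GX22, Section 7]).** *Let $r$ be a power of two, $q=r^2$, $\kappa\ge1$, and $G=r^\kappa$. Define $F=\mathbb F_q(x_1,\dots,x_\kappa)$ by*
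$$x_{j+1}^r+x_{j+1}=\frac{x_j^r}{x_j^{r-1}+1},$$
*and put $x=x_1$.*

1. *The genus is at most $G$, and $F/\mathbb F_q(x)$ is separable of degree $G/r$.*
2. *The pole of $x$ is totally ramified. Call the place above it $P_\infty$.*
3. *For $\alpha\in\mathbb F_q$ with $\alpha^r+\alpha\ne0$, the place $x=\alpha$ splits completely. This gives $(r-1)G$ rational places of $F$, called split places.*
4. *A basis of $\mathcal L(KP_\infty)$ can be computed in time $\mathrm{poly}(K,G)$. Its elements are given as polynomials in the $x_j$ divided by products of factors $x_j^{r-1}+1$.*

At a split place $P$, the function $x-x(P)$ is a uniformizer. The defining equations give $x_j(P)^r+x_j(P)\neq0$ for all $j$, so the denominators in item 4 are units at $P$. Since $Y^r+Y$ has derivative 1, Hensel lifting expands each $x_j$ at $P$. Hence basis functions can be expanded at $P$ in time polynomial in $K$, $G$, and the precision.

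Let $D=\sum_P D_P\,P$ be the different of $F/\mathbb F_q(x)$. It is effective, and the Hurwitz formula gives
$$\deg D=2g-2+2G/r\le 3G.\tag{1}$$

**Fact 3.2 (Hasse Derivatives [Gol03, Sti09]).** *For each separating element $u\in F$, there is a unique $\mathbb F_q$-algebra homomorphism $F\to F[[Z]]$, written $h\mapsto\sum_j(\partial_u^{(j)}h)Z^j$, with $\partial_u^{(0)}h=h$ and $u\mapsto u+Z$. These maps satisfy the chain rule*
$$\sum_{i\ge0}(\partial_u^{(i)}h)Z^i=\sum_{j\ge0}(\partial_x^{(j)}h)\Big(\sum_{i\ge1}(\partial_u^{(i)}x)Z^i\Big)^j.\tag{2}$$
*A uniformizer $u$ at any place $P$ is separating, and $\partial_u^{(j)}$ acts termwise on Laurent expansions at $P$ by $u^i\mapsto\binom ij u^{i-j}$. Moreover, $v_P(\partial_u^{(1)}x)=D_P-2\max(0,-v_P(x))$.*

We abbreviate $\partial_x^{(j)}$ to $\partial^{(j)}$.

**Lemma 3.3.** *If $K\ge 0$ and $h\in\mathcal L(KP_\infty)$, then $\partial^{(j)}h\in\mathcal L(KP_\infty+2jD)$.*

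*Proof.* Fix a place $P$ with valuation $v$, valuation ring $\mathcal O$, and uniformizer $u$. Set
$$(\lambda,\nu,K')=\begin{cases}(1,0,0)&P\ne P_\infty,\\(u,\,G/r,\,K)&P=P_\infty.\end{cases}$$
Put $a_i=\lambda^i\partial_u^{(i)}x$ and $h_i=\lambda^i\partial_u^{(i)}h$. Termwise differentiation gives $v(a_i)\ge-\nu$ and $v(h_i)\ge-K'$. In particular, $c=u^\nu a_1$ is a nonzero element of $\mathcal O$.

Replacing $Z$ by $\lambda cZ$ in (2) gives
$$\sum_i h_ic^iZ^i=\sum_j(\partial^{(j)}h)(a_1c)^jU^j,\qquad U=Z+\sum_{i\ge2}u^\nu a_ic^{i-2}Z^i.$$
The series $U$ has coefficients in $\mathcal O$ and linear coefficient 1. So $Z$ is a power series in $U$ over $\mathcal O$. Comparing coefficients of $U^j$ yields
$$v(\partial^{(j)}h)\ge-K'-j\,v(a_1c).$$
If $P\ne P_\infty$, then $v(a_1c)=2D_P$. At $P_\infty$, we have $v(a_1c)=2(1+D_P-2\nu)+\nu\le2D_P$. ∎

**Lemma 3.4 (Backward Taylor Identity).** *Let $h$ be regular at a split place $P$, and let $u=x-x(P)$. For every $d\ge1$,*
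$$h\equiv h(P)+\sum_{j=1}^d u^j\partial^{(j)}h\pmod{u^{d+1}}.$$

*Proof.* We have $\partial_u^{(j)}=\partial^{(j)}$. If $h=\sum_i c_iu^i$, then for $i\le d$ the coefficient of $u^i$ in $\sum_{j=0}^du^j\partial^{(j)}h$ is $c_i\sum_j\binom ij=2^ic_i$. In characteristic two, only $c_0=h(P)$ remains. ∎

## 4 Narrowing Down a Secret from Noisy Shares

The learner's main subroutine is a linear secret sharing scheme with a weak reconstruction procedure.

**Definition 4.1 (Sieve).** An *$(N,b,w,s,\ell)$-sieve* consists of an $\mathbb F_2$-space $V$, linear maps $\sigma:V\to\mathbb F_2^w$ and $\phi_1,\dots,\phi_N:V\to\mathbb F_2^b$, and a deterministic algorithm $\mathsf{Narrow}$, with two properties.

- **Independence.** For every $I\subseteq[N]$ with $|I|\le s$, the map $h\mapsto(\sigma(h),(\phi_i(h))_{i\in I})$ is surjective.
- **Narrowing.** Given lists $L_1,\dots,L_N\subseteq\mathbb F_2^b$ of size at most $\ell$, $\mathsf{Narrow}$ outputs $E\subseteq\mathbb F_2^w$ with $|E|\le2^w/16$. The set $E$ contains $\sigma(h)$ for every $h$ such that $\phi_i(h)\in L_i$ for at least $N/2$ indices $i$.

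Its *cost* is the maximum of $N$, $2^b$, $2^w$, the time to construct matrices for the maps, and the running time of $\mathsf{Narrow}$.

We call $\sigma(h)$ the secret and the $\phi_i(h)$ its shares. For $q=2^b$, we identify $\mathbb F_q$ with $\mathbb F_2^b$ through a fixed basis. As a first example, we combine Shamir's scheme [Sha79] with Sudan's interpolation [Sud97].

**Proposition 4.2.** *For $t\ge1$ and $q=2^b\ge8t$, there is a $(q/2,\,b,\,b,\,t,\,q/(64t))$-sieve of cost $\mathrm{poly}(q)$.*

*Proof.* Let $V$ consist of the polynomials over $\mathbb F_q$ of degree at most $t$. Set $\sigma(h)=h(0)$ and $\phi_i(h)=h(\alpha_i)$, for $N=q/2$ distinct nonzero points $\alpha_i$. Independence follows from Lagrange interpolation.

Put $\ell=q/(64t)$. Find a nonzero $Q(X,Y)$ with $\deg_XQ<q/8$ and $\deg_YQ\le4\ell$ that vanishes at $(\alpha_i,y)$ whenever $y\in L_i$. It exists because there are more than $N\ell$ unknown coefficients.

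The polynomial $Q(X,h(X))$ has degree less than $q/8+4\ell t<N/2$. It is therefore zero if $h$ agrees with half the lists. Divide $Q$ by the largest possible power of $X$, and output the roots of the resulting nonzero polynomial $Q(0,Y)$. There are at most $4\ell\le q/16$ of them. ∎

In this example the field must grow with $t$. The next proposition keeps the field fixed and allows lists of absolute constant density.

**Proposition 4.3.** *Let $r\ge64$ be a power of two. Put $q=r^2=2^b$, $d=r/64$, and $G=r^\kappa$ for any $\kappa\ge1$. There is a sieve with*
$$N=rG/2,\qquad w=(d+1)b,\qquad s=G,\qquad \ell=2^{-22}q,$$
*whose cost is $2^{O(r\log r)}G^{O(1)}$.*

*Proof.* Choose distinct split places $P_0,P_1,\dots,P_N$ of the field in Theorem 3.1. Write $u_i=x-x(P_i)$, and define
$$V=\mathcal L(4GP_\infty),\qquad\phi_i(h)=h(P_i),\qquad\sigma(h)=\big((\partial^{(j)}h)(P_0)\big)_{j=0}^d.$$
Thus the secret consists of the first $d+1$ coefficients of $h$ at $P_0$.

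*Independence.* For $|I|\le G$, the kernel of $(\sigma,(\phi_i)_{i\in I})$ is
$$\mathcal L\Big(4GP_\infty-(d+1)P_0-\sum_{i\in I}P_i\Big).$$
Since $d+1\le G$, this divisor has degree at least $2G\ge2g$. By Riemann-Roch, the kernel has codimension exactly $d+1+|I|$ over $\mathbb F_q$. This proves surjectivity.

*Choice of monomials.* Give the monomial $Y^c=Y_1^{c_1}\cdots Y_d^{c_d}$ weight $\mathrm{wt}(c)=\sum_j jc_j$. Let $\Lambda(W)$ count the monomials of weight at most $W$.

The disjoint cubes $c+[0,1)^d$ with $\mathrm{wt}(c)\le d^2$ lie in the simplex $\{y\in\mathbb R_{\ge0}^d:\sum_j jy_j\le2d^2\}$. Comparing volumes,
$$\Lambda(d^2)\le\frac{(2d^2)^d}{(d!)^2}\le(2e^2)^d<16^d.$$
Since $\Lambda(0)=1$, we can fix $W\in\{0,d,\dots,d^2-d\}$ such that
$$\Lambda(W+d)\le16\Lambda(W).\tag{3}$$

Consider polynomials of the form
$$Q=\sum_{0\le a<d^2}\ \sum_{\mathrm{wt}(c)\le W}A_{a,c}\,Y_0^aY^c,\qquad A_{a,c}\in\mathcal L(2d^2GP_\infty).\tag{4}$$
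They have total degree at most $2d^2$. Each coefficient ranges over a space of dimension greater than $d^2G$. The polynomials (4) therefore form an $\mathbb F_q$-space of dimension greater than $d^4G\Lambda(W)$.

*Interpolation.* For every $i\in[N]$ and $y\in L_i$, expand the coefficients of $Q$ at $P_i$ and require
$$Q\Big(y+\sum_{j=1}^du_i^jY_j,\ Y_1,\dots,Y_d\Big)\equiv0\pmod{u_i^{d+1}}\tag{5}$$
in $\mathbb F_q[[u_i]][Y_1,\dots,Y_d]$. These conditions are $\mathbb F_q$-linear in $Q$.

In any power of $y+\sum_ju_i^jY_j$, a monomial of weight $j$ carries the factor $u_i^j$. So only monomials of weight at most $W+d$ survive modulo $u_i^{d+1}$ in (5). Each contributes $d+1$ scalar equations. By (3), the total number of equations is at most
$$N\ell(d+1)\Lambda(W+d)\le\frac{rG}{2}\cdot\frac{r^2}{2^{22}}\cdot2d\cdot16\Lambda(W)=d^4G\Lambda(W).$$
Hence there is a nonzero solution $Q$. The algorithm finds one by Gaussian elimination.

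*The differential equation.* Suppose that $h\in V$ agrees with at least $N/2$ lists. Put
$$H=Q(h,\partial^{(1)}h,\dots,\partial^{(d)}h).$$
Every monomial in (4) has degree at most $2d^2$ and weight at most $d^2$. Lemma 3.3 therefore gives
$$H\in\mathcal L(10d^2GP_\infty+2d^2D).$$
By (1), this divisor has degree at most $16d^2G$.

All derivatives of $h$ are regular at each $P_i$. If $h(P_i)\in L_i$, substitute $y=h(P_i)$ and $Y_j=\partial^{(j)}h$ in (5). Lemma 3.4 shows that $H$ vanishes to order at least $d+1$ at $P_i$. These orders sum to at least
$$(d+1)N/2=16d(d+1)G>16d^2G.$$
Thus $H=0$.

*The output.* Let $\mu$ be the least valuation at $P_0$ of a nonzero coefficient of $Q$. Evaluating the coefficients of $u_0^{-\mu}Q$ at $P_0$ gives a nonzero polynomial $\bar Q\in\mathbb F_q[Y_0,\dots,Y_d]$. Output its zero set $E\subseteq\mathbb F_q^{d+1}$.

For every $h$ as above, evaluating $u_0^{-\mu}H=0$ at $P_0$ gives $\bar Q(\sigma(h))=0$. By the Schwartz-Zippel lemma, $E$ has density at most $2d^2/q=2^{-11}<1/16$.

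*Cost.* We need expansions to order $d$ at each $P_i$, and to order $\mu\le2d^2G$ at $P_0$. These take time $\mathrm{poly}(G)$, as explained after Theorem 3.1. The linear system has size $2^{O(d)}\mathrm{poly}(G)$. Listing $E$ takes $q^{d+1}=2^{O(r\log r)}$ evaluations of $\bar Q$. ∎

## 5 The Goldreich-Levin Theorem

**Theorem 5.1 (Covert Goldreich-Levin for a Constant Fraction).** *There is an explicit algorithm that is given*

- *positive integers $n$ and $k$,*
- *a threshold $0<\tau\le1$ and a failure probability $0<\delta\le1/2$, and*
- *$k$ oracles for a function $f:\mathbb F_2^n\to[-1,1]$,*

*and runs in time $2^{2^{O(1/\tau^2)}}\cdot\mathrm{poly}(n,k,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a set $S$ satisfying*
$$\{\gamma:|\hat f(\gamma)|\ge\tau\}\subseteq S\subseteq\{\gamma:|\hat f(\gamma)|\ge\tau/2\},\tag{6}$$
*together with estimates $\tilde f(\gamma)\in[-1,1]$ within $\tau/4$ of $\hat f(\gamma)$ for all $\gamma\in S$.*

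*For $t=\lfloor2^{-\lceil64/\tau^2\rceil}k\rfloor$, the algorithm is $t$-robust and $t$-uniform. In particular, it is perfectly $t$-out-of-$k$ covert.*

**Theorem 5.2.** *For every $t\ge1$, the same output guarantee is achieved by a $t$-robust, $t$-uniform algorithm with $k=(2t)^{O(1/\tau^2)}$ servers and running time $\mathrm{poly}(n,k,\log(1/\delta))$.*

Both theorems follow from one reduction.

**Lemma 5.3.** *Suppose that an $(N,b,w,s,\ell)$-sieve of cost $T$ satisfies*
$$b\ge32/\tau^2,\qquad\ell\ge2^{b+1}e^{-\tau^2b/8},\qquad t\lceil N/k\rceil\le s,\qquad1\le s\le N/4.\tag{7}$$
*Then a $t$-robust, $t$-uniform algorithm with $k$ servers achieves the output guarantee of Theorem 5.1 in time $\mathrm{poly}(T,n,k,\log(1/\delta))$.*

*Proof.* Distribute the indices in $[N]$ as evenly as possible among the servers. By (7), any $t$ servers own at most $s$ indices. Also $t\le k/4$.

A *trial at level $j\in[n]$* uses fresh randomness and proceeds as follows.

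1. Choose $z\in\mathbb F_2^{w\times n}$ with its first $j$ columns uniform and its other columns zero. Independently for each $a\in[n]$, choose $h_a\in V$ uniformly subject to $\sigma(h_a)$ being column $a$ of $z$.

2. For each $i\in[N]$, form the $b\times n$ matrix $X_i$ with columns $\phi_i(h_1),\dots,\phi_i(h_n)$. Send its rows as queries to the owner of $i$.

3. Independently round each answer $v$ to a bit $y$ with $\mathbb E[(-1)^y]=v$. This gives vectors $y_i\in\mathbb F_2^b$. Run $\mathsf{Narrow}$ on the lists
$$L_i=\Big\{\xi\in\mathbb F_2^b:\Big|\sum_{c=1}^b(-1)^{\xi_c+y_{i,c}}\Big|\ge\tau b/2\Big\}$$
to obtain a set $E$.

Whatever the answers are, Hoeffding's inequality gives $|L_i|\le2^{b+1}e^{-\tau^2b/8}\le\ell$. A prefix $\pi\in\mathbb F_2^j$ *passes* the trial if $z\pi\in E$, where $\pi$ is padded with zeros.

The learner starts with $\Pi_0$ containing only the empty prefix. At each level $j=1,\dots,n$, it runs
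$$m=\left\lceil8\cdot2^w\ln\frac{4^{w+1}n}{\tau^2\delta}\right\rceil$$
trials. It lets $\Pi_j$ consist of the candidates in $\Pi_{j-1}\times\mathbb F_2$ that pass at least half of them. If there are more than $2^{w-1}$ such candidates, it sets $\Pi_j=\emptyset$ instead. It runs all trials even when no candidates remain.

Finally, the learner sends $O(\tau^{-2}\log(k2^w/\delta))$ fresh uniform queries to each server. For every $\gamma\in\Pi_n$, it computes one empirical estimate of $\hat f(\gamma)$ per server and takes their median $\tilde f(\gamma)$. It outputs those $\gamma$ with $|\tilde f(\gamma)|\ge3\tau/4$. Since $2^w\le T$ and $\tau^{-2}\le b\le T$, the running time is as claimed.

*Uniformity.* The queries never depend on the answers, and their number is fixed. Conditioned on $z$, the independence property makes any $s$ of the matrices $X_i$ jointly uniform. Different trials and the final queries are independent. So the learner is $t$-uniform.

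*Heavy prefixes pass.* Fix a heavy $\gamma$ and a trial. By linearity, $h=\sum_a\gamma_ah_a$ satisfies
$$\sigma(h)=z\gamma,\qquad\phi_i(h)=X_i\gamma.$$
Call $i$ *bad* if honest answers, with the same rounding coins, would give $X_i\gamma\notin L_i$. The rows of $X_i$ are independent and uniform. With honest answers, the $b$ signs $(-1)^{(X_i\gamma)_c+y_{i,c}}$ are therefore independent with mean $\hat f(\gamma)$. Hence $i$ is bad with probability at most $e^{-\tau^2b/8}<1/16$.

By Markov's inequality, with probability at least $3/4$ there are at most $N/4$ bad indices. This event depends only on the learner's coins in the trial. The corrupt servers own at most $N/4$ indices, so on this event $h$ agrees with at least half the lists, whatever those servers answer. Then $z\gamma\in E$. Since $z\gamma$ depends only on the first $j$ bits of $\gamma$, that prefix passes.

These events are independent across trials. By Hoeffding's inequality and a union bound, every prefix of every heavy vector passes at least half of its trials, except with probability $n\tau^{-2}e^{-m/8}\le\delta/4$.

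*Few prefixes pass.* We use the collision estimate behind the leftover hash lemma [ILL89]. There are at most $2^w$ candidates at level $j$, and they are fixed before that level's coins are drawn. Two distinct candidates satisfy $z\pi=z\pi'$ with probability $2^{-w}$ in each trial. By a Chernoff bound, except with probability
$$n4^we^{-m2^{-w}/3}\le\delta/4,$$
every such pair at every level collides in at most a $2^{1-w}$ fraction of the trials.

Assume this holds. Let $\Pi$ be the set of candidates passing at least half the trials at some level, and suppose it is nonempty. Let $p_z$ be the distribution of $z\pi$ for uniform $\pi\in\Pi$. Averaging over the trials actually run and applying Cauchy-Schwarz,
$$\frac14\le\big(\operatorname{avg}\,p_z(E)\big)^2\le\frac{2^w}{16}\operatorname{avg}\|p_z\|_2^2\le\frac{2^w}{16}\left(\frac1{|\Pi|}+2^{1-w}\right).$$
Thus $|\Pi|\le2^{w-1}$. This calculation holds for arbitrary sets $E$ of density at most $1/16$, so lying does not affect it.

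It follows that no level overflows and that $\Pi_n$ contains every heavy vector. Except with probability $\delta/2$, all final estimates from honest servers are accurate to within $\tau/4$. Since $t\le k/4$, the medians are equally accurate. This gives (6). ∎

*Proof of Theorem 5.1.* Apply Proposition 4.3 with $r=2^{\lceil64/\tau^2\rceil}$ and the least $\kappa\ge1$ for which $N=rG/2\ge k$. Then $G\le rk$, so the cost is $2^{O(r\log r)}k^{O(1)}$.

We check (7). First, $b\ge128/\tau^2$, which gives $2e^{-\tau^2b/8}\le2e^{-16}<2^{-22}$. Second,
$$t\lceil N/k\rceil\le\frac kr\cdot\frac{2N}k=G=s\le N/4.$$
Lemma 5.3 now applies. ∎

*Proof of Theorem 5.2.* Apply Proposition 4.2 with $b=\lceil8\tau^{-2}\ln(128t)\rceil$, and take $k=N=2^{b-1}$. Then $b\ge32/\tau^2$, $2e^{-\tau^2b/8}\le1/(64t)$, and $s=t\le N/4$. So (7) holds. ∎

## A Agnostic Learning of Fourier-Sparse Functions

The usual passage from heavy coefficients to agnostic learning [KM93, HJ23] needs no further queries, so it preserves covertness and robustness. Write $\|f\|^2=\mathbb E_x[f(x)^2]$. A function is *$B$-sparse* if it has at most $B$ nonzero Fourier coefficients.

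**Proposition A.1.** *Fix $B\ge1$ and $0<\epsilon\le1$. For some $t=\lfloor\Omega_{B,\epsilon}(k)\rfloor$, there is a $t$-robust, perfectly $t$-out-of-$k$ covert algorithm with running time $\mathrm{poly}(n,k,\log(1/\delta))$ and the following guarantee. With probability at least $1-\delta$, it outputs a $B$-sparse function $p$ such that $\|f-p\|^2\le\|f-p^*\|^2+\epsilon$ for every $B$-sparse $p^*$.*

*Proof.* We may assume $B\le2^n$. Run Theorem 5.1 with $\tau=\epsilon/(5B)$, and set $\tilde f(\gamma)=0$ outside $S$. Then $|\tilde f-\hat f|\le\tau$ and $|\tilde f^2-\hat f^2|\le2\tau$ everywhere.

Let $A$ and $A^*$ index the $B$ largest values of $|\tilde f|$ and $|\hat f|$, respectively. Output $p=\sum_{\gamma\in A}\tilde f(\gamma)\chi_\gamma$. By Parseval's identity, its loss exceeds the optimum by
$$\sum_{A^*}\hat f^2-\sum_A\hat f^2+\sum_A(\tilde f-\hat f)^2\le4B\tau+B\tau^2\le\epsilon.\qquad∎$$

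## B A Barrier for Larger Coalitions

This appendix concerns $t$-uniform learners. These include ours and the non-adaptive form of the algorithm in [HJ23]. We make no claim about other covert learners. The proof combines a Shearer-type entropy inequality with the simulation of noise by erasures, familiar from leakage resilience [DDF14].

**Proposition B.1.** *Fix $0<\tau<p<\alpha<1$, and put $\eta=2\tau/(\tau+p)<1$. Suppose that a $t$-uniform learner, with $t\ge\max(2,\alpha k)$, sends $M$ queries to each server, runs in time $T$, and lists all heavy vectors with probability at least $1-\delta$.*

*Then an unbounded randomized preprocessing of a uniform matrix $A\in\mathbb F_2^{kM\times n}$ produces $\mathrm{poly}(T)$ bits of advice with the following property. For every $\gamma$, given the advice and $A\gamma$ with independent noise of rate $(1-\eta)/2$, one can compute in time $\mathrm{poly}(T)$ a list that contains $\gamma$, except with probability*
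$$\delta+\sqrt{nkM}\,e^{-(\alpha-p)^2k}+(kM)^22^{-n}+e^{-\Omega(2^n)}.$$

*Proof.* Index the queries $X$ by $[k]\times[M]$, with one block of indices per server. The function $\Delta(R)=n|R|-H(X_R)$, where $H$ is entropy in bits, is supermodular. It takes values in $[0,nkM]$ and vanishes on unions of at most $t$ blocks.

Let $R_0$ be disjoint from a block $B$, and let $R_1$ contain each element of $B$ independently with probability $p$. Add the elements of $R_1$ to $R_0$ in a fixed order. By supermodularity, each increment of $\Delta$ is at most what it would be if all earlier elements of $B$ were present. Therefore
$$\mathbb E\,\Delta(R_0\cup R_1)\le(1-p)\Delta(R_0)+p\Delta(R_0\cup B).$$
Now let $R$ contain each index independently with probability $p$. Applying this inequality to one block at a time gives
$$\mathbb E\,\Delta(R)\le nkM\Pr[\mathrm{Bin}(k,p)>t]\le nkM\,e^{-2(\alpha-p)^2k}.$$
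By Pinsker's inequality, $(R,X_R)$ and $(R,A_R)$ are within statistical distance $\sqrt{nkM}\,e^{-(\alpha-p)^2k}$.

The advice consists of $R$ and the learner's coins, sampled conditioned on $X_R=A_R$. If that event is empty, the coins are arbitrary. To decode, run the learner. Answer the queries indexed by $R$ with the given noisy labels, written as signs, and answer all others with uniform signs.

Up to the statistical distance above, the coins are uniform and independent of $R$. The answers are then values of $\chi_\gamma$ multiplied by independent signs of mean $p\eta>\tau$. Since $t\ge2$, the queries are distinct except with probability $(kM)^22^{-n}$. On distinct queries, the answers have the same distribution as those of a random function $f$ obtained by applying this noise to all of $\chi_\gamma$. By Hoeffding's inequality, $\hat f(\gamma)\ge\tau$ except with probability $e^{-\Omega(2^n)}$. The learner's guarantee completes the proof. ∎

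In particular, for constant $\tau<1$ and $k=\omega(\log n)$, a $(k-1)$-uniform learner running in time $\mathrm{poly}(n)$ would solve constant-noise LPN in polynomial time after preprocessing the matrix.
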